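\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cross}{\mathrm{cross}}

\title{The Price of Unknown Parameters for Accurate Community Detection\\ in the Semirandom Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Stochastic Block Model with a fixed number $K$ of communities, of proportions $\alpha_1\le\dots\le\alpha_K$, and edge probabilities $p>q$. For sparse graphs with $p/q$ bounded away from 1, Yun and Proutiere gave an algorithm that is told neither $p$ nor $q$ and misclassifies fewer than $s=o(n)$ vertices when
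\[
\liminf_{n\to\infty}\frac{n\big(\alpha_1p+\alpha_2q-(\alpha_1+\alpha_2)p^{\frac{\alpha_1}{\alpha_1+\alpha_2}}q^{\frac{\alpha_2}{\alpha_1+\alpha_2}}\big)}{\log(n/s)}>1.
\]
They conjectured that this condition is necessary, which is false for unequal communities. We study the problem when a monotone adversary may add edges within communities and delete edges across them, and the community sizes are specified only up to $o(n)$. We give a polynomial-time algorithm, told only $K$ and $s$, that succeeds under the same condition. We prove that no single algorithm succeeds for all $(p,q)$ if the constant 1 is lowered. Hence not knowing $(p,q)$ raises the threshold for robust exact recovery, in the worst case over $(p,q)$, by a factor of at least $(\alpha_1+\alpha_2)^2/(4\alpha_1\alpha_2)$. Finally, for any finite list of candidate parameters on a common scale with diverging degrees, we determine, up to boundary cases, which error exponents can be attained simultaneously. They can all be attained in polynomial time.
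\end{abstract}

\section{Introduction}

A method for finding communities in a network should not need to be told the edge densities. It should also not be misled when the communities are more pronounced than a model predicts. In the Stochastic Block Model (SBM), either requirement alone can be met without moving the threshold for exact recovery. We show that meeting both has a price, and we compute it.

A set $V$ of $n$ vertices is divided into hidden communities $V_1,\dots,V_K$, with $|V_k|/n\to\alpha_k$. The number $K\ge2$ and the proportions $0<\alpha_1\le\dots\le\alpha_K$ are fixed. A graph with adjacency matrix $A^0$ has independent edges, present with probability $p$ inside a community and $q<p$ otherwise. Both probabilities may depend on $n$. A \emph{monotone adversary}, who sees $A^0$ and the communities, then adds any edges within communities and deletes any edges across them. The algorithm observes only the resulting matrix $A$.

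Let $1\le s=o(n)$. We call an algorithm \emph{$s$-accurate at $(p,q)$} if, for every such sequence of partitions and every adversary, it misclassifies fewer than $s$ vertices with high probability (w.h.p.). Errors are counted after the best permutation of the labels, and $s=1$ means exact recovery.

Put $\tau=\alpha_1/(\alpha_1+\alpha_2)$ and
\[
\phi_t(p,q)=tp+(1-t)q-p^tq^{1-t},\qquad F(p,q)=(\alpha_1+\alpha_2)\,\phi_\tau(p,q).
\]
Yun and Proutiere \cite{yp14} worked without an adversary and assumed $p/q\ge1+\epsilon$, $np\to\infty$ and $p=o(1/\log^2n)$. They proved that a spectral algorithm that knows only $K$ makes fewer than $s$ errors if
\begin{equation}\label{eq:yp}
\liminf_{n\to\infty}\frac{nF(p,q)}{\log(n/s)}>1,
\end{equation}
and they conjectured the converse. Later work \cite{as15a,yp16} showed that the limit is instead set by the Chernoff--Hellinger divergence
\[
D_+(p,q)=\max_{0\le t\le1}\{\alpha_1\phi_t(p,q)+\alpha_2\phi_t(q,p)\},
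\]
which can be much larger than $F$ when $\alpha_1<\alpha_2$. We show that this improvement cannot be kept by an algorithm that is both robust and ignorant of $(p,q)$.
\begin{itemize}
\item Condition \eqref{eq:yp} remains sufficient against the adversary, in polynomial time, given only $K$ and $s$ (Theorem~\ref{thm:upper}).
\item If \eqref{eq:yp} fails by a constant factor, no algorithm is $s$-accurate at both $(p,q)$ and $(\rho p,\rho q)$, where $\rho=(q/p)^{1-2\tau}$ (Theorem~\ref{thm:lower}). Here we assume $1/n\ll p\ll1$, $p=O(q)$ and $\log(np)\ll\log(n/s)$. As $\rho\to1$ when $p/q\to1$, the constant in \eqref{eq:yp} cannot be lowered, whatever the proportions.
\item For a finite list of candidate parameters on a common scale with diverging degrees, an explicit pairwise condition describes the simultaneously attainable exponents, up to boundary cases (Theorem~\ref{thm:region}).
\end{itemize}
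An algorithm tuned to one value of $(p,q)$ can beat \eqref{eq:yp} at that value, and Theorem~\ref{thm:region} says what it must give up elsewhere. The lower bounds use the fact that the sizes $|V_k|$ are not known exactly. For exact recovery, an uncertainty of one vertex is enough.

\section{Previous Results}

\noindent{\bf Detection without an adversary.} The exact recovery threshold was found in \cite{abh,mns} for two equal communities, and by Abbe and Sandon \cite{as15a} in general. For $(p,q)=(a,b)\log n/n$ it is $D_+(a,b)=1$. Optimal error rates are given in \cite{zz,yp16}, and with the order of the prefactor in \cite{zhou}. Unknown parameters can be estimated from the graph and do not change the threshold or the exponent \cite{as15b,yp16}.

\medskip\noindent{\bf Detection with an adversary.} Monotone adversaries go back to \cite{bs,fk}. Moitra, Perry and Wein \cite{mpw} showed that they shift the detectability threshold at bounded degree. For exact recovery, semidefinite programs (SDPs) reach the threshold even with unequal sizes \cite{hwx,pw}. Fei and Chen \cite{fc} attain the optimal error exponent robustly for two equal communities. Liu and Moitra \cite{lm} allow unequal sizes and corrupted vertices. They assume that $p$ and $q$ are known, and obtain the exponent of the least favourable sizes.

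\medskip\noindent{\bf An adversary and unknown parameters.} The closest work is that of Perry and Wein \cite{pw}. Given $K$, they achieve robust exact recovery for $D_+(a,b)>1$ if either $(p,q)$ or the community sizes are supplied exactly. They also show that robust recovery is impossible when all the parameters are unknown. We treat the case in between, where the algorithm knows $K$, as in \cite{yp14}. We know of no earlier sharp threshold or exponent for this case.

\medskip\noindent{\bf Techniques.} Our first step uses the SDP analysis of Gu\'edon and Vershynin \cite{gv}. The use of a second SDP to improve a rough partition robustly appears in \cite{lm}. Our second step combines estimation by pairwise tests, due to Le Cam and Birg\'e \cite{birge}, with the symmetric games that define maximal lotteries \cite{fishburn} and with pseudo-expectations \cite{barak}. The preference for the more accurate hypothesis in Theorem~\ref{thm:region} follows Lepski \cite{lepski}.

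\section{Robust Algorithms and Their Limits}

The improvement step of \cite{yp14} sends each vertex to the estimated community towards which its edge density is highest. Against an adversary this is unsafe, because a few misclassified vertices may carry most of the edges. We therefore compare two labellings by a vote in which densities are measured only towards vertices on which both agree.

For a labelling $z:V\to\{1,\dots,K\}$, write $z_{vk}=\mathbf 1\{z(v)=k\}$, and let $\dist$ be the Hamming distance. Let $J$ be the all-ones matrix and $\|\cdot\|_1$ the entrywise $\ell_1$ norm. The algorithm, called Game Partition, has three steps.

\begin{algorithm}[t]
\caption{Game Partition}\label{alg:game}
\begin{algorithmic}
\STATE {\bf Input:} $A$, $K$, $s$. Set $\eta=(\log(n/s))^{-1/5}$ and $\ell_{jk}(x,y)=x-y$ for all $j\ne k$.
\STATE {\bf 1. Rough partition.} Compute $\hat z$ by Algorithm~\ref{alg:rough}.
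\STATE {\bf 2. Game.} Find $\hat\mu\in\cM(\hat z,\eta)$ with $T(\mu,\hat\mu)\le1$ for all $\mu\in\cM(\hat z,\eta)$.
\STATE {\bf 3. Rounding.} Output for each $v$ a label $k$ maximizing $\hat\mu[z_{vk}]$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{Rough Partition}\label{alg:rough}
\begin{algorithmic}
\STATE {\bf Input:} $A$, $K$, $\eta$.
\FOR{$\omega=1,\,1-\frac1n,\,\dots,\,0$}
\STATE Maximize $\langle A-\omega J,Y\rangle$, to within 1, over $\mathcal Y=\{Y\succeq0:\ Y_{vw}\ge0,\ Y_{vv}=1\}$.
\FOR{$(v_1,\dots,v_K)\in V^K$}
\STATE Set $z(w)\in\arg\max_kY_{v_kw}$ for all $w$, and $Z_{vw}=\mathbf 1\{z(v)=z(w)\}$.
\STATE If $\|Y-Z\|_1\le\eta^2n^2$, stop and output $\hat z=z$.
\ENDFOR
\ENDFOR
\STATE Output an arbitrary labelling.
\end{algorithmic}
\end{algorithm}

\medskip\noindent{\bf 1. Rough partition.} We lower a penalty $\omega$ until the solution of an SDP is close to a partition $\hat z$ with at most $K$ parts. The final $\omega$ need not be close to $p$ or $q$.

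\medskip\noindent{\bf 2. Game.} A \emph{monomial} is a product of variables $z_{vk}$, viewed as a function of the labelling $z$. Let $\cM=\cM(\hat z,\eta)$ be the set of linear functionals $\mu$ on the span of the monomials of degree at most 3 such that $\mu[1]=1$ and
\begin{itemize}
\item[(M1)] $\mu[m]\ge0$ for every monomial $m$ of degree at most 3;
\item[(M2)] $\mu[z_{vk}f^2]\ge0$ for all $v,k$ and every affine function $f$ of the variables;
\item[(M3)] $\mu[m\cdot(\eta n-\dist(z,\hat z))]\ge0$ for every monomial $m$ of degree at most 2.
\end{itemize}
This set is convex and compact. It contains every labelling within distance $\eta n$ of $\hat z$, identified with evaluation at that labelling. Given functions $\ell_{jk}$, define
\begin{equation}\label{eq:T}
T(\mu,\nu)=\sum_{j\ne k}\ \sum_{v,w,w'\in V}\mu[z_{vj}z_{wj}z_{w'k}]\ \nu[z_{vk}z_{wj}z_{w'k}]\ \ell_{jk}(A_{vw},A_{vw'}).
\end{equation}
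In each term the two players disagree about $v$ and agree about the witnesses $w$ and $w'$. For $\ell_{jk}(x,y)=x-y$, exchanging $(j,w)$ with $(k,w')$ shows that $T(\nu,\mu)=-T(\mu,\nu)$. The zero-sum game with payoff $T$ thus has value 0, and $\hat\mu$ exists by the minimax theorem.

The set $\cM$ is described by an SDP of polynomial size. It contains a ball of radius $n^{-O(1)}$ around the law obtained by resampling each label of $\hat z$ with probability $1/n$. Hence the ellipsoid method finds $\hat\mu$ in polynomial time. We make no claim of practical efficiency.

\medskip\noindent{\bf 3. Rounding.} Each vertex receives its most likely label under $\hat\mu$.

\begin{theorem}\label{thm:upper}
Let $0\le q<p\le1$ and $1\le s=o(n)$ satisfy \eqref{eq:yp}. Then Game Partition is $s$-accurate at $(p,q)$.
\end{theorem}

The converse applies to all algorithms, including those that know $s$, the proportions, and the two candidate parameter pairs.

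\begin{theorem}\label{thm:lower}
Assume that $p=o(1)$, $np\to\infty$, $p=O(q)$, $\log(np)=o(\log(n/s))$ and
\begin{equation}\label{eq:fail}
\limsup_{n\to\infty}\frac{nF(p,q)}{\log(n/s)}<1.
\end{equation}
Let $\rho=(q/p)^{1-2\tau}$. Then no algorithm is $s$-accurate at both $(p,q)$ and $(\rho p,\rho q)$.
\end{theorem}

If $p/q\ge1+\epsilon$, the assumption on $\log(np)$ follows from \eqref{eq:fail}. If $p/q\to1$, then $F(\rho p,\rho q)\sim F(p,q)$, and the two theorems match. In that regime, a relative uncertainty of $o(1)$ about the density already makes \eqref{eq:yp} the sharp threshold.

For fixed ratios $p/q$ we can describe the whole trade-off. For $\theta=(a,b)$ and $\theta'=(a',b')$, let
\begin{equation}\label{eq:C}
C(\theta,\theta')=\min_{j\ne k}\ \max_{0\le t\le1}\big\{\alpha_j\,\phi_t(a,b')\,\mathbf 1\{a>b'\}+\alpha_k\,\phi_t(b,a')\,\mathbf 1\{a'>b\}\big\}.
\end{equation}
This function is symmetric, and $C(\theta,\theta)=D_+(a,b)$.

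\begin{theorem}\label{thm:region}
Let $\Theta$ be a fixed finite set of pairs $\theta=(a,b)$ with $a>b>0$, and let $d=d_n\to\infty$. For each $\theta\in\Theta$, let $s_\theta\ge1$ satisfy $\log(n/s_\theta)/d\to\gamma_\theta\in(0,\infty)$.
\begin{itemize}
\item[(i)] Suppose that $\min(\gamma_\theta,\gamma_{\theta'})<C(\theta,\theta')$ for all $\theta,\theta'\in\Theta$, equal or not. Then one polynomial-time algorithm, given $\Theta$, $d$, the proportions and the targets, is $s_\theta$-accurate at $\theta d/n$ for every $\theta\in\Theta$.
\item[(ii)] If $\min(\gamma_\theta,\gamma_{\theta'})>C(\theta,\theta')$ for some $\theta,\theta'\in\Theta$, then no algorithm has this accuracy, whatever its running time.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:exact}
Consider exact recovery against the adversary, with $(p,q)=(a,b)\log n/n$ and constants $a>b>0$.
\begin{itemize}
\item[(i)] One polynomial-time algorithm succeeds for all $(a,b)$ with $F(a,b)>1$.
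\item[(ii)] Let $\epsilon>0$ and $c<(1+\epsilon)^{-(1-2\tau)}$. No algorithm succeeds for all $(a,b)$ with $a/b=1+\epsilon$ and $F(a,b)>c$. In particular, the constant 1 in (i) is optimal.
\item[(iii)] Let $c<(\alpha_1+\alpha_2)^2/(4\alpha_1\alpha_2)$. No algorithm succeeds for all $(a,b)$ with $D_+(a,b)>c$.
\end{itemize}
\end{corollary}

Two examples in this regime show the role of the imbalance.
\begin{itemize}
\item Equal sizes: if $\alpha_1=\alpha_2$, then $F=D_+$ and $\rho=1$. Ignorance of $(p,q)$ costs nothing.
\item Unequal sizes: let $(\alpha_1,\alpha_2)=(0.1,0.9)$ and $(a,b)=(70,35)$. Then $F(a,b)<0.99$ and $\rho(a,b)\approx(40.2,20.1)$. The divergence $D_+$ exceeds $3$ at the first pair and $1.7$ at the second, so each pair alone admits robust exact recovery. No algorithm achieves it at both.
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:upper}}

\subsection{Preliminaries}

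Let $\sigma$ be the true labelling, $n_k=|V_k|$, and
\[
\Delta=p-q,\qquad\lambda=n\Delta^2/p,\qquad\Lambda=\log(n/s).
\]
Note that $\lambda\le n\Delta\le np$ and $\Lambda\to\infty$. The count $e(v,S)=\sum_{w\in S}A^0_{vw}$ always refers to the graph before the adversary acts. Let $P_{vw}=p$ if $\sigma(v)=\sigma(w)$, including $v=w$, and $P_{vw}=q$ otherwise. Put $W=A^0-P$. Constants may depend on $K$ and on the proportions.

Let $h(x,u)=x\log(x/u)-x+u\ge0$. For $u,u'>0$, differentiation gives
\begin{equation}\label{eq:var}
\min_x\{t\,h(x,u)+(1-t)h(x,u')\}=\phi_t(u,u'),\quad\text{attained at }x=u^tu'^{\,1-t}.
\end{equation}
For $q>0$, set $F_{jk}(p,q)=\min_x\{\alpha_jh(x,p)+\alpha_kh(x,q)\}$, so that $F_{12}=F$. This minimum is nondecreasing in both weights. With $L=\log(p/q)$, convexity of $\sinh$ on $[0,\infty)$ gives
\[
\phi_{1-\tau}(p,q)-\phi_\tau(p,q)=2\sqrt{pq}\,\big[(1-2\tau)\sinh\tfrac L2-\sinh\tfrac{(1-2\tau)L}2\big]\ge0 .
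\]
Hence $F_{21}\ge F_{12}$, and $F_{jk}\ge F$ for all $j\ne k$.

As $q/p\to1$, we have $\phi_t(p,q)=(t(1-t)+o(1))\Delta^2/(2p)$ uniformly in $t$. Therefore
\begin{equation}\label{eq:weak}
F\sim\frac{\alpha_1\alpha_2}{\alpha_1+\alpha_2}\,\frac{\Delta^2}{2p},\qquad D_+\sim(\alpha_1+\alpha_2)\frac{\Delta^2}{8p}.
\end{equation}
The ratio $F/p$ is a continuous function of $q/p\in[0,1]$, positive on $[0,1)$ and at most 1. So $nF=\Theta(\lambda)$ uniformly in $(p,q)$, and $nF\le np$.

We use two concentration results, both valid when $np\to\infty$. First, w.h.p.,
\begin{equation}\label{eq:gv}
\sup_{Y\in\mathcal Y}|\langle W,Y\rangle|=O(n\sqrt{np}).
\end{equation}
As in \cite{gv}, Grothendieck's inequality bounds the supremum by $2\max_{x,y\in\{\pm1\}^n}x^\top Wy$, and Bernstein's inequality with a union bound gives \eqref{eq:gv}. The second is a special case of the main theorem of \cite{llv}.

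\begin{lemma}[\cite{llv}]\label{lem:llv}
W.h.p., whenever $A'$ is obtained from $A^0$ by deleting the edges incident to a set of at most $10/p$ vertices, and $A'$ has maximum degree at most $20np$, we have $\|A'-\Ex A^0\|=O(\sqrt{np})$.
\end{lemma}

The next two lemmas describe the first two steps of the algorithm.

\begin{lemma}\label{lem:rough}
Assume that $\eta\to0$ and $\eta^2\sqrt\lambda\to\infty$. Then w.h.p., for every adversary, the output of Algorithm~\ref{alg:rough} satisfies $\dist(\hat z,\sigma)\le\eta n$ after a permutation of its labels.
\end{lemma}

A \emph{monotone test} is a function $\ell(x,y)=ux-u'y-u''$ with $u,u'\ge0$ and $u''\in\mathbb R$. For $\nu\in\cM$, let $\err(\nu)=\nu[\dist(z,\sigma)]$.

\begin{lemma}\label{lem:game}
Assume that $\Lambda=O(\lambda)$, $\Lambda\le np$ and $\eta\to0$. For $j\ne k$, let $\ell_{jk}$ be a deterministic monotone test with $u,u'=O(1)$ and $|\ell_{jk}(p,q)|=O(\Delta)$. Suppose that for a constant $\kappa\in(0,1]$, all large $n$, all $j\ne k$ and all $v\in V_j$,
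\begin{equation}\label{eq:tail}
\Pb\Big\{\ell_{jk}\Big(\frac{e(v,V_j)}{n_j},\frac{e(v,V_k)}{n_k}\Big)<\kappa\Delta\Big\}\le e^{-(1+\kappa)\Lambda}.
\end{equation}
Then there is a constant $c>0$ such that, w.h.p.,
\[
T(\sigma,\nu)\ge n^2\Delta\,\big(c\,\err(\nu)-s/\Lambda\big)
\]
simultaneously for all adversaries, all $\hat z$ with $\dist(\hat z,\sigma)\le\eta n$, and all $\nu\in\cM(\hat z,\eta)$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:upper}:}
By \eqref{eq:yp}, we have $\Lambda=O(\lambda)$ and, for large $n$, $\Lambda\le np$. Thus Lemma~\ref{lem:rough} applies with $\eta=\Lambda^{-1/5}$. The game treats all labels alike, so we may assume that $\dist(\hat z,\sigma)\le\eta n$. Then $\sigma\in\cM$.

We check \eqref{eq:tail} for $\ell_{jk}(x,y)=x-y$. Fix a small $\delta>0$, and let $\tilde q=\max(q,\delta p)$ and $t=\frac{n_jn_k}{n_j+n_k}\log(p/\tilde q)$. By the Chernoff bound, the logarithm of the probability in \eqref{eq:tail} is at most
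\[
t\kappa\Delta+1+n_jp(e^{-t/n_j}-1)+n_k\tilde q(e^{t/n_k}-1)
=t\kappa\Delta+1-\min_x\{n_jh(x,p)+n_kh(x,\tilde q)\}.
\]
The term 1 accounts for the missing loop at $v$, and the equality is \eqref{eq:var}. The minimum is at least $(1-o(1))nF(p,\tilde q)$. By continuity, $F(p,\tilde q)/F(p,q)\to1$ as $\delta\to0$, uniformly in $(p,q)$. Also $t\Delta\le\lambda/\delta=O(nF/\delta)$. Choosing first $\delta$ and then $\kappa$ small, we obtain \eqref{eq:tail} from \eqref{eq:yp}.

Lemma~\ref{lem:game} now gives $1\ge T(\sigma,\hat\mu)\ge n^2\Delta(c\,\err(\hat\mu)-s/\Lambda)$, so $\err(\hat\mu)=o(s)$. A misclassified vertex $v$ has $\hat\mu[z_{v\sigma(v)}]\le1/2$. There are therefore at most $2\,\err(\hat\mu)<s$ of them. \qed

\subsection{Proof of Lemma~\ref{lem:rough}}

Assume \eqref{eq:gv}. Let $Y^*_{vw}=\mathbf 1\{\sigma(v)=\sigma(w)\}$ and $\cross(Y)=\sum_{\sigma(v)\ne\sigma(w)}Y_{vw}$. Matrices in $\mathcal Y$ have entries in $[0,1]$.

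Let $Y$ be the solution found for some $\omega\ge(p+q)/2$. The entrywise product $Y\circ Y^*$ belongs to $\mathcal Y$, and $A\le A^0$ across communities. Hence
\[
1\ge\langle A-\omega J,Y\circ Y^*-Y\rangle\ge\langle A^0-\omega J,Y\circ Y^*-Y\rangle\ge\tfrac\Delta2\cross(Y)-O(n\sqrt{np}).
\]
Thus $\cross(Y)=O(n^2/\sqrt\lambda)$ for every such $\omega$.

Let $\omega_0$ be the least grid point that is at least $(p+q)/2$. Since $n\Delta\to\infty$, we have $p-\omega_0\ge\Delta/4$. Each entry of $A-A^0$ has the same weak sign as the corresponding entry of $Y^*-Y$. So the solution at $\omega_0$ satisfies
\[
1\ge\langle A^0-\omega_0J,Y^*-Y\rangle\ge\tfrac\Delta4\|Y^*-Y\|_1-O(n\sqrt{np}),
\]
and $\|Y^*-Y\|_1=O(n^2/\sqrt\lambda)$. In each $V_k$, choose $v_k$ whose row in $Y^*-Y$ has $\ell_1$ norm $O(n/\sqrt\lambda)$. If $w\in V_k$ receives a label $j\ne k$, then $(1-Y_{v_kw})+Y_{v_jw}\ge1$. This tuple therefore misclassifies $O(n/\sqrt\lambda)$ vertices, and $\|Y-Z\|_1=O(n^2/\sqrt\lambda)\le\eta^2n^2$.

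It follows that the algorithm stops at some $\omega\ge\omega_0$, with $\cross(Z)\le2\eta^2n^2$. Let $\pi(k)$ be a most frequent label of $\hat z$ on $V_k$. It occurs there at least $n_k/K$ times. If $\pi(j)=\pi(k)$ for some $j\ne k$, then $\cross(Z)=\Omega(n^2)$, which is impossible. So $\pi$ is a permutation. Each vertex outside $V_k$ with label $\pi(k)$ contributes at least $n_k/K$ to $\cross(Z)$. Hence there are $O(\eta^2n)\le\eta n$ such vertices in total. \qed

\subsection{Proof of Lemma~\ref{lem:game}}

Fix $j\ne k$ and write $\ell=\ell_{jk}$. The corresponding part of $T(\sigma,\nu)$ is
\[
T_{jk}=\sum_{v,w\in V_j,\ w'\in V_k}\nu[z_{vk}z_{wj}z_{w'k}]\,\ell(A_{vw},A_{vw'}).
\]
The weights are nonnegative by (M1), and $A_{vw}\ge A^0_{vw}$, $A_{vw'}\le A^0_{vw'}$. So replacing $A$ by $A^0$ can only decrease $T_{jk}$. This removes the adversary from the argument.

Define $\varepsilon_w=1-z_{w\sigma(w)}$, which is a sum of variables, and $N_i=\sum_{w\in V_i}z_{wi}$. For $v\in V_j$, put $\xi_v=e(v,V_j)/n_j-p$ and $\zeta_v=e(v,V_k)/n_k-q$. Substituting $A^0=P+W$ gives $T_{jk}\ge\nu[S_1]+\nu[S_2]$, where
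\begin{align*}
S_1&=\sum_{v\in V_j}z_{vk}\big(\ell(p,q)N_jN_k+u\,n_jN_k\,\xi_v-u'N_jn_k\,\zeta_v\big),\\
S_2&=-uN_k\sum_{v,w\in V_j}W_{vw}z_{vk}\varepsilon_w+u'N_j\sum_{v\in V_j,\,w\in V_k}W_{vw}z_{vk}\varepsilon_w .
\end{align*}

\noindent{\bf Bound on $S_1$.}
The function $\dist(z,\hat z)+\dist(\hat z,\sigma)-(n_i-N_i)$ is a sum of nonnegative functions of single labels. It is therefore a nonnegative combination of variables. By (M1) and (M3), every monomial $m$ of degree at most 2 satisfies
\[
0\le\nu[m\,(n_i-N_i)]\le2\eta n\,\nu[m].
\]
Apply this with $m=z_{vk}$ and $m=z_{vk}z_{w'k}$, using $n_jn_k-N_jN_k=n_j(n_k-N_k)+N_k(n_j-N_j)$. Each of $\nu[z_{vk}N_jN_k]$, $\nu[z_{vk}n_jN_k]$ and $\nu[z_{vk}N_jn_k]$ then equals $(1+O(\eta))n_jn_k\nu[z_{vk}]$. With $B_v=\Delta+|\xi_v|+|\zeta_v|$, we get
\begin{equation}\label{eq:S1}
\nu[S_1]\ge n_jn_k\sum_{v\in V_j}\nu[z_{vk}]\big(\ell(p+\xi_v,q+\zeta_v)-O(\eta)B_v\big).
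\end{equation}

Call $v$ \emph{bad} if $\ell(p+\xi_v,q+\zeta_v)<\kappa\Delta$ or $B_v>B\Delta$, where $B$ is a large constant. By Bernstein's inequality and $n\Delta\ge\lambda$, the second event has probability at most $4e^{-\Omega(B\lambda)}$. This is at most $e^{-2\Lambda}$ when $B$ is large enough. So $v$ is bad with probability at most $2e^{-(1+\kappa)\Lambda}$.

For large $n$, the last factor in \eqref{eq:S1} is at least $\kappa\Delta/2$ when $v$ is not bad. It is always at least $-O(B_v)$. Since $0\le\nu[z_{vk}]\le1$,
\[
\nu[S_1]\ge n_jn_k\Big(\frac{\kappa\Delta}2\sum_{v\in V_j}\nu[z_{vk}]-O(1)\sum_{v\text{ bad}}B_v\Big).
\]
For each fixed $r$, the $L^r$ norms of $\xi_v$ and $\zeta_v$ are $O(\sqrt{p/n})=O(\Delta)$. H\"older's inequality with $r$ large gives
\[
\Ex\sum_{v\text{ bad}}B_v=O\big(n\Delta e^{-(1+\kappa/2)\Lambda}\big)=O\big(s\Delta e^{-\kappa\Lambda/2}\big).
\]
By Markov's inequality, this sum is $o(s\Delta/\Lambda)$ w.h.p.

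\medskip\noindent{\bf Bound on $S_2$.}
Obtain $A'$ from $A^0$ by deleting the edges incident to vertices of degree more than $20np$. The degree $D$ of any vertex satisfies
\[
\Ex[D\,\mathbf 1\{D>20np\}]\le\Ex e^{2D-20np}\le e^{-13np}.
\]
Markov's inequality shows that w.h.p.\ at most $10/p$ vertices have such a degree. Since $\Lambda\le np$, it also shows that $\|A^0-A'\|_1=o(s/\Lambda)$ w.h.p. Write $W=W'+(A^0-A')$. Lemma~\ref{lem:llv} and $\|P-\Ex A^0\|=p$ give $\|W'\|=O(\sqrt{np})$.

By (M1), $0\le\nu[z_{w'i}z_{vk}\varepsilon_w]\le1$. So the contribution of $A^0-A'$ to $\nu[S_2]$ has absolute value $O(n\|A^0-A'\|_1)=o(n^2\Delta s/\Lambda)$.

Each contribution of $W'$ is a bounded multiple of $\nu[N_i\,f^\top W'g]$. Here $f$ has entries $z_{vk}$ on $V_j$, $g$ has entries $\varepsilon_w$ on $V_j$ or on $V_k$, and both vanish elsewhere. The two quadratic forms
\[
\tfrac12\|W'\|\,(|f|^2+|g|^2)\pm f^\top W'g
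\]
are positive semidefinite in $(f,g)$, so they are sums of squares of affine functions of the variables. Since $N_i$ is a sum of variables, (M2) yields
\[
|\nu[N_if^\top W'g]|\le\tfrac12\|W'\|\,\nu[N_i(|f|^2+|g|^2)]\le n\|W'\|\,\err(\nu).
\]
The last step uses $z_{vk}^2=z_{vk}$, $\varepsilon_w^2=\varepsilon_w$ and (M1). Moreover, $n\|W'\|=O(n^2\Delta/\sqrt\lambda)=o(n^2\Delta)$.

\medskip
All the events used above depend only on $A^0$. Summing over $j\ne k$ and using $\sum_{j\ne k}\sum_{v\in V_j}\nu[z_{vk}]=\err(\nu)$ completes the proof. \qed

\section{Proofs of Theorem~\ref{thm:lower} and Corollary~\ref{cor:exact}}

\subsection{Preliminaries}

Let $h^-(x,u)=h(x,u)\mathbf 1\{x\le u\}$ and $h^+(x,u)=h(x,u)\mathbf 1\{x\ge u\}$. Both are convex in $x$. Define
\[
I_{jk}(x,y;p,q)=\alpha_jh^-(x,p)+\alpha_kh^+(y,q).
\]
This is the large-deviation cost for a vertex of $V_j$ to have density at most $x$ towards $V_j$ and at least $y$ towards $V_k$. The adversary can move such a vertex to the densities $(x,y)$ exactly. It can also erase all other evidence about $(p,q)$, which leads to the following lemma.

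\begin{lemma}\label{lem:two}
Let $p>q$, $p'>q'$, $x$ and $y$ be positive sequences, all of the same order. Assume that $p=o(1)$, $np\to\infty$ and $\log(np)=o(\Lambda)$. Suppose that for some $j\ne k$,
\[
\limsup_{n\to\infty}\frac n\Lambda\max\{I_{jk}(x,y;p,q),\,I_{kj}(y,x;p',q')\}<1.
\]
Then no algorithm is $s$-accurate at both $(p,q)$ and $(p',q')$.
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:lower}:}
Let $L=\log(p/q)$, $x=y=p^\tau q^{1-\tau}$ and $(p',q')=(\rho p,\rho q)$. Then
\[
p=xe^{(1-\tau)L},\quad q=xe^{-\tau L},\quad p'=xe^{\tau L},\quad q'=xe^{-(1-\tau)L}.
\]
In particular $x=p'^{\,1-\tau}q'^{\,\tau}$. By \eqref{eq:var}, $I_{12}(x,x;p,q)=F(p,q)$ and $I_{21}(x,x;p',q')=F_{21}(p',q')$. Moreover,
\begin{align*}
F(p,q)-F_{21}(p',q')&=\alpha_1(p-q')-\alpha_2(p'-q)\\
&=2x(\alpha_1+\alpha_2)\big[\tau\sinh((1-\tau)L)-(1-\tau)\sinh(\tau L)\big]\ge0,
\end{align*}
because $\sinh(u)/u$ is increasing and $\tau\le1/2$. So \eqref{eq:fail} implies the hypothesis of Lemma~\ref{lem:two}. \qed

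\medskip\noindent{\bf Proof of Corollary~\ref{cor:exact}:}
Part (i) is Theorem~\ref{thm:upper} with $s=1$. For the other parts, note that $F$ and $D_+$ are homogeneous of degree one. In (ii) we have $c<\rho$, so we can scale $(a,b)$ to get $c/\rho<F(a,b)<1$. Both $(a,b)$ and $\rho(a,b)$ then have $F>c$, and Theorem~\ref{thm:lower} applies. For (iii), take $a/b$ close to 1 and $F(a,b)$ just below 1. By \eqref{eq:weak}, both pairs then have $D_+>c$, and Theorem~\ref{thm:lower} applies again. \qed

\subsection{Proof of Lemma~\ref{lem:two}}

Let $m=2\lceil s\rceil-1$ and $r=\lfloor1/\max(p,p')\rfloor$. Then $r=o(n)$ and $r/s=e^{(1-o(1))\Lambda}\to\infty$.

\medskip\noindent{\bf An ambiguous graph.}
Split $V$ uniformly at random into sets $M,Q_j,Q_k,U_1,\dots,U_K$ of prescribed sizes
\[
|M|=m,\qquad|Q_j|=|Q_k|=r-m,\qquad|U_i|=(\alpha_i+o(1))n.
\]
Put $X=\lfloor x|U_j|\rfloor$ and $Y=\lfloor y|U_k|\rfloor$. The graph $H$ has a clique on each of $M$, $U_j\cup Q_j$, $U_k\cup Q_k$ and $U_i$ for $i\ne j,k$. In addition, each vertex of $M$ is joined to a uniform $X$-subset of $U_j$ and a uniform $Y$-subset of $U_k$, all independently. There are no other edges.

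Let $\sigma$ be the partition into these cliques with $M$ merged into $U_j\cup Q_j$. Let $\sigma'$ be the one with $M$ merged into $U_k\cup Q_k$. We show that, up to total variation $o(1)$, an adversary can produce $(H,\sigma)$ from the parameters $(p,q)$, and another can produce $(H,\sigma')$ from $(p',q')$.

\medskip\noindent{\bf A binomial estimate.}
Let $N=\Theta(n)$, let $u,w=\Theta(p)$, and put $i=\lfloor Nw\rfloor$. Stirling's formula gives
\[
\Pb\{\mathrm{Bin}(N,u)=i\}\ge(8i)^{-1/2}e^{-N\,\mathrm{kl}(i/N,u)},
\]
where $\mathrm{kl}$ is the binary relative entropy. It satisfies $\mathrm{kl}(w,u)\le h(w,u)+(w-u)^2/(1-u)=(1+O(p))h(w,u)$. Replacing $w$ by $i/N$ changes $Nh(w,u)$ by $O(1)$. Hence
\begin{equation}\label{eq:bin}
\Pb\{\mathrm{Bin}(N,u)=\lfloor Nw\rfloor\}\ge\exp\big(-(1+o(1))Nh(w,u)-O(\log np)\big).
\end{equation}

\noindent{\bf The adversary.}
Draw a uniform partition with the sizes of $\sigma$, and draw $A^0$ with parameters $(p,q)$. Independently of $A^0$, the adversary splits $V_j$ at random into $U_j$ and a pool $R$ of size $r$. It also splits $V_k$ at random into $U_k$ and $Q_k$, and sets $U_i=V_i$ for $i\ne j,k$. Call $v\in R$ \emph{eligible} if
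\[
e(v,R)=0,\qquad e(v,U_j)\le X,\qquad e(v,U_k)\ge Y.
\]
Since $rp\le1$, the number of $v\in R$ with $e(v,R)=0$ has mean at least $r/3$ for large $n$, and variance $O(r)$. So it is at least $r/4$ w.h.p.

The other two conditions involve edges leaving $R$. They are independent across $v\in R$, and independent of the edges inside $R$. Apply \eqref{eq:bin} with $(w,u)=(\min(x,p),p)$ and with $(w,u)=(\max(y,q),q)$. The two conditions hold together with probability at least
\[
\exp\big(-(1+o(1))nI_{jk}(x,y;p,q)-O(\log np)\big)\ge e^{-(1-c)\Lambda}
\]
for some constant $c>0$. Since $re^{-(1-c)\Lambda}/m\to\infty$, there are w.h.p.\ at least $m$ eligible vertices.

On this event the adversary chooses a uniform set $M$ of $m$ eligible vertices and puts $Q_j=R\setminus M$. For each $v\in M$, it adds uniformly chosen edges to $U_j$ until there are $X$, and deletes uniformly chosen edges to $U_k$ until there are $Y$. It deletes all other edges across communities, and completes the cliques of $H$. Every change is monotone. No edge joins $M$ to $Q_j$, because eligible vertices have no neighbour in $R$.

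Condition on the sets chosen before $M$, on the edges inside $R$, and on the counts $e(v,U_j),e(v,U_k)$ for $v\in R$. These determine eligibility. The neighbourhoods of the vertices of $R$ in $U_j$ and $U_k$ are then independent uniform subsets of the given sizes. For $v\in M$ they remain independent and uniform after the additions and deletions. By symmetry, the split $(M,Q_j,Q_k,U_1,\dots,U_K)$ is uniform given that $m$ eligible vertices exist. So, given this event, the observed graph and the true partition have exactly the law of $(H,\sigma)$.

Exchanging $(j,x,X)$ with $(k,y,Y)$ and using the parameters $(p',q')$ produces $(H,\sigma')$ in the same way.

\medskip\noindent{\bf Conclusion.}
As $m=o(n)$, the partitions $\sigma$ and $\sigma'$ are at distance $m$ even after permuting labels. An output with fewer than $s$ errors for both would force $m\le2(\lceil s\rceil-1)$, which is false. The success probabilities of any algorithm in the two experiments thus sum to at most $1+o(1)$. By averaging, the same holds for some deterministic choice of the two partitions. \qed

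\section{Proof of Theorem~\ref{thm:region}}

Since $s_\theta\ge1$, we have $d=O(\log n)$. For $\theta,\theta'\in\Theta$, write $(p,q)=\theta d/n$ and $(p',q')=\theta'd/n$.

\subsection{Proof of part (i)}

Let $\psi(x;u,w)=\big(x\log(u/w)-u+w\big)\mathbf 1\{u>w\}$, and define
\[
\ell^{\theta\theta'}_{jk}(x,y)=\alpha_j\,\psi(x;p,q')-\alpha_k\,\psi(y;p',q).
\]
This is a Poisson log-likelihood ratio, with any term that the adversary could decrease left out. It is a monotone test, and $\ell^{\theta'\theta}_{kj}(y,x)=-\ell^{\theta\theta'}_{jk}(x,y)$. Let $T^{\theta\theta'}$ be the form \eqref{eq:T} built from these tests. Then $T^{\theta'\theta}(\nu,\mu)=-T^{\theta\theta'}(\mu,\nu)$.

Run Algorithm~\ref{alg:rough} with $\eta=d^{-1/5}$, and number its parts by increasing size. By Lemma~\ref{lem:rough}, w.h.p.\ $\dist(\hat z,\sigma)\le\eta n$ up to a permutation that preserves the proportions. Such a permutation preserves the tests, so we may ignore it.

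A strategy is now a family $(w_\theta\mu_\theta)_{\theta\in\Theta}$, where $w$ is a probability vector and each $\mu_\theta\in\cM$. Its payoff against $(w'_\theta\mu'_\theta)$ is
\[
\sum_{\theta,\theta'}w_\theta w'_{\theta'}\Big(T^{\theta\theta'}(\mu_\theta,\mu'_{\theta'})+n\sqrt d\,(s_{\theta'}-s_\theta)\Big).
\]
The second term favours the parameter with the smaller target. The payoff is bilinear and antisymmetric, and the strategy set is again described by an SDP of polynomial size. The algorithm finds a strategy $(\hat w_\theta\hat\mu_\theta)$ against which every payoff is at most 1. It then rounds $\hat\mu=\sum_\theta\hat w_\theta\hat\mu_\theta$ as in Algorithm~\ref{alg:game}.

Let $\theta$ be the true parameter and fix $\theta'\in\Theta$. We apply Lemma~\ref{lem:game} to the tests $\ell^{\theta\theta'}_{jk}$ with $s=\max(s_\theta,s_{\theta'})$. Here $\Lambda\sim d\min(\gamma_\theta,\gamma_{\theta'})$, and $\lambda$ and $n\Delta$ are $\Theta(d)$. Also $\Lambda\le np$ for large $n$, because $\gamma_\theta<C(\theta,\theta)\le a$. The slopes of the tests are $O(1)$ and their values at $(p,q)$ are $O(\Delta)$.

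It remains to check \eqref{eq:tail}. For $v\in V_j$, let $G=\ell^{\theta\theta'}_{jk}(e(v,V_j)/n_j,e(v,V_k)/n_k)$. The bound $\Ex e^{\beta\,\mathrm{Bin}(N,u)}\le\exp(Nu(e^\beta-1))$ gives, for $t\in[0,1]$,
\[
\log\Ex e^{-(1-t)nG}\le-d\big(\alpha_j\phi_t(a,b')\mathbf 1\{a>b'\}+\alpha_k\phi_t(b,a')\mathbf 1\{a'>b\}\big)+o(d).
\]
With the best $t$, we obtain $\Pb\{G<\kappa\Delta\}\le\exp(\kappa n\Delta-dC(\theta,\theta')+o(d))$. By the hypothesis of (i), this implies \eqref{eq:tail} for small $\kappa$.

Since $n^2\Delta/\Lambda=O(n)$ and $\Theta$ is finite, Lemma~\ref{lem:game} shows that, w.h.p., for all $\theta'\in\Theta$ and $\nu\in\cM$,
\[
T^{\theta\theta'}(\sigma,\nu)\ge c\,nd\,\err(\nu)-O(n)(s_\theta+s_{\theta'}).
\]
Now play the strategy concentrated on $\theta$ and $\sigma$ against the computed one. For large $n$,
\[
1\ge\sum_{\theta'}\hat w_{\theta'}\Big(c\,nd\,\err(\hat\mu_{\theta'})-O(n)(s_\theta+s_{\theta'})+n\sqrt d\,(s_{\theta'}-s_\theta)\Big)
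\ge c\,nd\,\err(\hat\mu)-2n\sqrt d\,s_\theta .
\]
Hence $\err(\hat\mu)=O(s_\theta/\sqrt d)$, and rounding misclassifies fewer than $s_\theta$ vertices. \qed

\subsection{Proof of part (ii)}

Let $(j,k)$ attain the minimum in \eqref{eq:C}. Let $\mathcal I\subset(0,\infty)$ be a compact interval containing $a,b,a',b'$. By \eqref{eq:var}, for $t\in[0,1]$,
\begin{align*}
\min_{x\in\mathcal I}\{t\,h^-(x,a)+(1-t)h^+(x,b')\}&=\phi_t(a,b')\mathbf 1\{a>b'\},\\
\min_{y\in\mathcal I}\{t\,h^+(y,b)+(1-t)h^-(y,a')\}&=\phi_t(b,a')\mathbf 1\{a'>b\}.
\end{align*}
The function $tI_{jk}(x,y;a,b)+(1-t)I_{kj}(y,x;a',b')$ is convex in $(x,y)$ and affine in $t$. By the minimax theorem, there is $(x,y)\in\mathcal I^2$ with
\[
\max\{I_{jk}(x,y;a,b),\,I_{kj}(y,x;a',b')\}=C(\theta,\theta').
\]
Multiply $x,y,a,b,a',b'$ by $d/n$, which multiplies both costs by $d/n$. Take $s=\max(s_\theta,s_{\theta'})$. Then $\Lambda/d\to\min(\gamma_\theta,\gamma_{\theta'})>C(\theta,\theta')$ and $\log(np)=o(\Lambda)$. By Lemma~\ref{lem:two}, no algorithm is $s$-accurate at both parameters, so none meets both targets. \qed

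\end{document}
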